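# On the Capacity of Frequency-based Channels with Context-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DNA storage with short molecules of length $L$, at constant coverage depth, when the substitution probabilities of a nucleotide depend on its neighbors. For memoryless sequencing, Gerzon, Shomorony and Weinberger bounded the cost of noise by a log-determinant, which is added to the constant in the $L4^L$ scaling of the number of stored bits. We show how far such a result can be extended. Fix an invertible single-nucleotide channel for which their expression is positive, and allow a context-dependent deviation of size $\eta$ from it. We prove that for small $\eta$ the worst such sequencer stores $4^Le^{-\Theta(\eta^2)L}$ bits, so arbitrarily weak context dependence can change the exponent. For channels with rational probabilities, we prove that it is undecidable whether a sequencer loses in the exponent or nearly attains the memoryless bound. The sequencers in this reduction have contexts of at most $21/\eta$ nucleotides on each side, with $\eta$ depending on the instance. This is optimal up to a constant factor, since contexts of at most $1/(13\eta)$ nucleotides lower the memoryless bound by at most $6\eta$.

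## I. Introduction

### A. Background and Motivation

A DNA storage system holds $K$ unordered molecules of length $L=\beta\log K$, and is read by sampling and sequencing them [2]. When $\beta<1/\log 4$ there are only $n=4^L\ll K$ molecule types, and the message must be carried by their frequencies. With noiseless sequencing, the system stores $(C_0+o(1))Ln$ nats, where
$$C_0:=\tfrac12\left(1/\beta-\log4\right).$$
This was conjectured in [2], proved in [3] for $\beta>1/(2\log4)$, and proved in [4] for the remaining values of $\beta$.

Gerzon, Shomorony and Weinberger [1] let each sampled item pass through a noise kernel $W$, and bounded the resulting loss in terms of $\log\det(WW^\top)$. For memoryless sequencing, $W=v^{\otimes L}$ is the Kronecker power of a single-nucleotide channel $v$. When $v$ is square, their achievable constant is
$$R:=C_0+\Delta,\qquad \Delta:=\tfrac14\log|\det v|, \tag{1}$$
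under a conditioning assumption and for $\beta>2/(3\log 4)$. Su, Wang and Guruswami [5] subsequently gave a low-complexity scheme for symmetric substitutions, with the same determinant term and an additional loss. Tamir, Weinberger and Guillén i Fàbregas [6] analyzed concatenated codes for symmetric memoryless channels.

The bound (1) has two attractive features. As long as $R>0$, the noise affects only the constant in front of $Ln$. In addition, the penalty is computed from a local description of the sequencer. The derivation of both features uses the Kronecker structure, and [1] poses the extension to noise without this structure as future work. We consider a mild departure from it: the errors are still independent substitutions, but their probabilities depend on nearby nucleotides of the molecule. Dependence on the surrounding sequence is present in both Illumina [7] and nanopore [8] sequencing.

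### B. Contribution

We show that neither feature survives in general, however weak the dependence is. Assume that $v$ is invertible and $R>0$, and consider sequencers that deviate from $v$ by at most $\eta$ in every context.

Our first result is that, for small $\eta$, the worst of these sequencers stores $ne^{-\Theta(\eta^2)L}$ nats. The converse (Theorem 1) is an explicit construction with context $O(\eta^{-2})$. The matching achievability bound (Theorem 2) holds for contexts of any length.

Our second result (Theorem 3) is that, for rational channels, no algorithm separates the sequencers that lose in the exponent from those that nearly attain (1). Hence every computable achievability bound is vacuous for some sequencer that nearly attains (1). The reduction uses contexts of length $O(1/\eta)$. This order cannot be lowered, because (1) does extend to contexts of length at most $1/(13\eta)$, with an additional loss of at most $6\eta$.

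These are asymptotic worst-case statements. We make no claim that existing sequencers behave like our examples.

The proofs draw on several earlier ideas. For a fixed alphabet, the role of the rank of the noise kernel is known from noisy permutation channels [9], [10]. Our low-rank construction uses the Jordan–Wigner signs [11], which also underlie Huang's signing of the hypercube [12]. The matching bound adapts the standard trace argument for perturbed identity matrices, see [13].

Elkouss and Pérez-García [14] proved that Shannon capacity is uncomputable for finite-state channels that simulate probabilistic automata. Our sequencers have finite input memory, so their Shannon capacity is computable [15, Sec. 4.6], and the uncomputability comes from frequency coding. A sequencer is also a single step of a one-dimensional probabilistic cellular automaton. For deterministic automata, injectivity and surjectivity are decidable in one dimension [16] and undecidable in two [17], and the two-dimensional result has been applied to noisy automata in [18]. Theorem 3 shows that invertibility of all the transition matrices of a probabilistic automaton is undecidable already in one dimension.

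## II. System Model

Logarithms are natural and vectors are rows. For a matrix, $\|\cdot\|$ is the maximal absolute row sum, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. The Hamming weight of a binary word $x$ is $|x|$.

Let $\mathcal A=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$ and $n=4^L$. Fix $\beta\in(0,1/\log4)$, and let $K=\Theta(e^{L/\beta})$ and $N=\Theta(K)$. A codeword is a vector $z$ of nonnegative integer counts, indexed by $\mathcal A^L$, with sum $K$. The decoder observes
$$Y\sim\mathrm{Multinomial}(N,\;zW_L/K),$$
where the $n\times n$ stochastic matrix $W_L$ is known to both encoder and decoder. Let $M_L^*$ be the size of the largest code with maximal error probability $\epsilon_L$. All results hold for any sequence that satisfies $1/L\le\epsilon_L\le1/4$ for large $L$.

**Definition 1 (Sequencer).** A *sequencer with context $k$* is a Markov kernel $w$ from windows of $2k+1$ letters to $\mathcal A$. It defines
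$$W_L(x,y)=\prod_{t=1}^L w(y_t\mid x_{t-k},\dots,x_{t+k}), \tag{2}$$
where positions outside the molecule hold a blank symbol.

Throughout, $v$ is a fixed invertible $4\times4$ stochastic matrix, and $\Delta$ and $R$ are given by (1). For each window $c$, put $u(\cdot\mid c):=w(\cdot\mid c)v^{-1}$. This vector sums to one but may have negative entries. If $U_L$ is formed from $u$ as in (2), then
$$W_L=U_L\,v^{\otimes L},\qquad \tfrac1n\log|\det v^{\otimes L}|=L\Delta. \tag{3}$$

**Definition 2 (Deviation).** The sequencer has *deviation at most $\eta$* if $\sum_{b\ne c_0}|u(b\mid c)|\le\eta$ for every window $c$, where $c_0$ is the middle letter of $c$.

In that case $w(\cdot\mid c)$ is within total variation distance $\eta$ of $v(\cdot\mid c_0)$. For $v=I$, the definition says that every nucleotide is misread with probability at most $\eta$, whatever its context.

The *storage constant* and the *exponent loss* of $w$ are
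$$C(w):=\liminf_{L\to\infty}\frac{\log M_L^*}{Ln},\qquad \gamma(w):=\liminf_{L\to\infty}\frac1L\log\frac{n}{\log M_L^*}.$$
We say that $w$ *collapses* if $\gamma(w)>0$. This implies $C(w)=0$.

For the constructions, identify $\mathsf A,\mathsf G,\mathsf C,\mathsf T$ with $00,01,10,11$. We call the first bit the *frame bit* and the second the *data bit*. A *flip rule* is a kernel $u$ that keeps the frame bit and flips the data bit with a probability that depends on the window. For any flip rule, $w=uv$ is a sequencer, and its deviation is the largest flip probability.

## III. Capacity Bounds

We first state the converse.

**Theorem 1 (Converse).** For every $\eta\in(0,1/2]$ there is a sequencer $w$ with deviation at most $\eta$ and context at most $8/\eta^2$ such that
$$\gamma(w)\ge\eta^2/216 .$$
Moreover, every sequencer with the same context that is sufficiently close to $w$ collapses. The required closeness depends on $\eta$, $v$ and $\beta$.

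The next theorem shows that the order $\eta^2$ is optimal, and that short contexts cost little.

**Theorem 2 (Achievability).** Let $w$ have deviation at most $\eta$ and context $k\ge1$.

(i) Assume $R>0$. There is $\eta_*=\eta_*(v,\beta)>0$ such that if $\eta\le\eta_*$, then for all large $L$,
$$\log M_L^*\ge n\exp\left(-\frac{\eta^2L}{(1-\eta)^2}\right).$$

(ii) If $k\eta\le1/13$, then $C(w)\ge R-6\eta$.

Thus, for $R>0$ and small $\eta$,
$$\frac{\eta^2}{216}\le\sup_w\gamma(w)\le\frac{\eta^2}{(1-\eta)^2},$$
where the supremum is over sequencers with deviation at most $\eta$. Theorem 1 is proved in Section V, and Theorem 2 in Appendix A.

**Example 1.** Let $\beta=0.7/\log4$. The memoryless symmetric channel with substitution probability $0.2$ has $R>0.06$, so it stores $\Theta(Ln)$ nats. By Theorem 1 with $v=I$, there is a sequencer that misreads each nucleotide with probability at most $10^{-6}$ and stores only $n^{1-\Omega(1)}$ nats.

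**Example 2.** Collapse is possible as soon as $k\eta\ge2$. Let $\eta\le1/3$ and $d=\lceil1/\eta\rceil-1$. Consider each maximal run of frame zeros of length exactly $2d-1$. If its data word has weight $d-1$, flip each of its $d$ zeros with probability $1/(d+1)$. If the weight is $d$, do the same to its $d$ ones. Make no other flips. The context of this rule is $2d-1<2/\eta$.

For $d$ independent flips of probability $1/(d+1)$,
$$\Pr[\text{no flip}]=\Pr[\text{exactly one flip}]=\left(\tfrac d{d+1}\right)^d. \tag{4}$$
Let $\Omega$ be the set of data words of weight $d-1$ or $d$. One flip keeps a word in $\Omega$, two or more take it out, and words outside $\Omega$ are read correctly. The transition matrix of the run is therefore block triangular. By (4), its $\Omega\times\Omega$ block annihilates the column vector with entries $(-1)^{|x|}$. The matrix is singular, and Lemma 2 below gives collapse.

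**Remark 1.** The conditioning assumption of [1, Def. 1] does not exclude collapse. Take $v=I$ and $\eta\le1/4$ in Theorem 1, and follow the sequencer by independent erasures of probability $1/5$. Since the construction is a flip rule, the column sums are at most $(1+\eta)^L(4/5)^L\le1$. No column vanishes, and all nonzero entries are at least $e^{-O(L)}$. The kernel is thus well-conditioned, and it collapses by data processing. This is consistent with [1, Thm. 2], whose determinant is then zero.

## IV. Application to Computable Bounds

In view of Theorem 1, one might look for a replacement for (1) that recognizes the harmful contexts. We show that no computable replacement does so. Call a kernel *rational* if all its entries are rational.

**Theorem 3.** Let $v$ and $\eta_0\in(0,1)$ be rational. There is an algorithm that, given a Turing machine $\mathcal T$, outputs a number $\eta\le\eta_0$ and a rational sequencer $w_{\mathcal T}$, with deviation at most $\eta$ and context at most $21/\eta$, such that:

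(i) If $\mathcal T$ halts on the empty input, then $W_L$ is singular for all large $L$, and $w_{\mathcal T}$ collapses.

(ii) Otherwise, $W_L$ is invertible for all $L$, and $C(w_{\mathcal T})\ge R+\log(1-\eta)$.

The proof, in Appendix B, arranges that a single substitution advances a computation written on the molecule. By (4), a periodic computation makes $W_L$ singular. If there is no periodic computation, then $U_L$ is triangular.

**Corollary 1.** Assume in addition that $R>0$, and consider the class of rational sequencers with deviation at most $\eta_0$.

(i) If $\delta<R/2$, no algorithm computes $C(w)$ on this class to within additive error $\delta$.

(ii) If $B$ is a computable real function with $B(w)\le C(w)$ on this class, then some $w$ in the class has $B(w)\le0$ and $C(w)\ge R+\log(1-\eta_0)$.

*Proof.* For (i), decrease $\eta_0$ until $R+\log(1-\eta_0)>2\delta$. Comparing an estimate of $C(w_{\mathcal T})$ with a fixed rational threshold would then decide whether $\mathcal T$ halts. If (ii) failed, then $B(w_{\mathcal T})>0$ would hold exactly for the non-halting machines, which would therefore be recursively enumerable. ∎

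For $v=I$ and $\epsilon_L\to0$ we have $R=C_0$, and the noiseless converse [3] gives $0\le C(w)\le C_0$. In the worst case, then, no algorithm is more accurate than the one that always answers $C_0/2$.

## V. Proof of Theorem 1

We first show that a local rank deficiency limits the code size. We then construct a block of $O(\eta^{-2})$ bits that loses a quarter of its rank, and finally place such blocks along the molecule by a local rule.

### A. From Rank Deficiency to Collapse

**Lemma 1.** If $\|W_L-W'\|\le1/(4N)$ for a real matrix $W'$ of rank $s$, then $\log M_L^*\le s\log(8N+1)$.

*Proof.* The output laws of two codewords are at total variation distance at least $1/2$. Hence their single-read laws $zW_L/K$ are at $\ell_1$ distance at least $1/N$. The points $zW'/K$ are therefore $1/(2N)$-separated. They lie in the $\ell_1$ ball of radius $2$ of an $s$-dimensional subspace, so comparing volumes gives at most $(8N+1)^s$ points. ∎

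Fix a flip rule. Let $S\subseteq\{1,\dots,\ell\}$, and let $P$ be a stochastic matrix on $\{0,1\}^S$. A frame word $f\in\{0,1\}^\ell$ *isolates* $P$ if the following holds wherever $f$ occurs in a molecule: the data bits in $S$ pass through $P$ regardless of the rest of the molecule, and they do not influence the flip probabilities outside $S$.

**Lemma 2.** Let $\pi,\theta>0$, and let $u$ be a flip rule with context $k$. Suppose that at least a fraction $\pi$ of the frame words of length $\ell$ isolate a matrix whose rank is at most $1-\theta$ times its order. Then $\gamma(uv)\ge\pi\theta/\ell$. Moreover, every sequencer with context $k$ that is sufficiently close to $uv$ collapses.

*Proof.* Mark $\lfloor L/\ell\rfloor$ disjoint slots of length $\ell$ in the molecule. Call a slot *good* if its frame word is one of those in the statement. Fix the frame of the whole molecule, and suppose that it has $J$ good slots. Up to permutations and zero columns, the $2^L$ rows of $U_L$ with this frame form the Kronecker product of $J$ isolated matrices and one further matrix. Their rank is at most $2^L(1-\theta)^J$. The slots of a uniformly random frame are independent, so summing over frames gives
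$$\operatorname{rank}U_L\le n(1-\pi\theta)^{\lfloor L/\ell\rfloor}. \tag{5}$$
The first claim follows from (3) and Lemma 1, since $\log N=O(L)$.

For the second claim, write the nearby sequencer as $(u+e)v$, with $\|e(\cdot\mid c)\|_1\le\xi<1$ for all $c$. The matrix formed from $u+e$ is $\sum_{Z\subseteq\{1,\dots,L\}}U^Z$, where $U^Z$ has the factor $e$ at the positions in $Z$ and the factor $u$ elsewhere. We have $\|U^Z\|\le\xi^{|Z|}$.

The preceding argument applies to $U^Z$ once we ignore the at most $(2k+1)|Z|$ slots within distance $k$ of $Z$. So $\operatorname{rank}U^Z$ is at most $(1-\theta)^{-(2k+1)|Z|}$ times the right side of (5). For $\alpha\le 1/2$ there are at most $e^{Lh_b(\alpha)}$ sets with $|Z|\le\alpha L$, where $h_b$ is the binary entropy. For a small enough $\alpha>0$, the sum of these terms thus has rank $O(ne^{-\pi\theta L/(2\ell)})$. The other terms have total norm at most $2^L\xi^{\alpha L}$, which is $o(1/N)$ when $\xi$ is small enough. Multiply by $v^{\otimes L}$ and apply Lemma 1. ∎

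### B. A Block That Loses a Quarter of Its Rank

Let $d\ge2$ and $m=d^2$. For $x\in\{0,1\}^m$ define
$$a_i(x):=\begin{cases}(-1)^{x_1+\dots+x_{i-1}}/d,& x_i\equiv|x|\pmod 2,\\0,&\text{otherwise,}\end{cases}$$
$$p_i(x):=\frac1{d+1}+\frac{d-1}{d+1}\cdot\frac{a_i(x)}{1+a_i(x)}. \tag{6}$$
For $a_i=-1/d,\ 0,\ 1/d$, the values of $p_i$ are $0$, $1/(d+1)$ and $2d/(d+1)^2$, respectively. Let $P$ be the transition matrix that flips the bits of $x$ independently, bit $i$ with probability $p_i(x)$.

**Lemma 3.** $\operatorname{rank}P\le\frac34\cdot2^m$.

*Proof. Step 1: Normalization.* Let $Q(x,y):=\prod_{i:\,x_i\ne y_i}a_i(x)$. Dividing row $x$ by $\prod_i(1+a_i(x))$ gives a product kernel with signed flip weights $a_i/(1+a_i)$. Following this kernel by a binary symmetric channel with crossover probability $1/(d+1)$ on each bit gives exactly (6). Hence $\operatorname{rank}P\le\operatorname{rank}Q$.

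*Step 2: Removing multiple flips.* Define the Jordan–Wigner matrices
$$c_i:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\0&0\end{pmatrix}\otimes I_2^{\otimes(m-i)}.$$
They satisfy $c_ic_j+c_jc_i=0$ and $c_ic_j^\top+c_j^\top c_i=\mathbb 1\{i=j\}I$. Since $m=d^2$, the matrix $b:=\frac1d\sum_ic_i$ satisfies
$$b^2=0,\qquad bb^\top+b^\top b=I,\qquad\text{and hence}\quad bb^\top b=b. \tag{7}$$
Let $\Pi_0$ and $\Pi_1$ be the coordinate projections onto the words of even and odd weight. Flipping bits in decreasing order of position does not alter the signs of the remaining flips. Therefore
$$Q=\Pi_0\left(I+\tfrac{c_m}d\right)\cdots\left(I+\tfrac{c_1}d\right)+\Pi_1\left(I+\tfrac{c_m^\top}d\right)\cdots\left(I+\tfrac{c_1^\top}d\right).$$
If $g$ and $h$ anticommute and $g^2=h^2=0$, then
$$(I+g)(I+h)=(I+gh)(I+g+h).$$
Apply this repeatedly, with $g$ a partial sum of the $c_i/d$ and $h$ the next term. The first product becomes $E_0(I+b)$, and likewise the second becomes $E_1(I+b^\top)$. Here $E_0$ and $E_1$ are even polynomials in the $c_i$ and the $c_i^\top$, so they commute with $\Pi_0$ and $\Pi_1$. It follows that
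$$Q=(\Pi_0E_0+\Pi_1E_1)(I+H),\qquad H:=\Pi_0b+\Pi_1b^\top .$$

*Step 3: The spectrum of $H$.* Both $b$ and $b^\top$ exchange the two parity classes. So $H$ is symmetric with zero trace, and (7) gives
$$H^3=\Pi_0bb^\top b+\Pi_1b^\top bb^\top=H.$$
Its eigenvalues thus lie in $\{0,\pm1\}$, and $+1$ and $-1$ have equal multiplicity. The nonzero entries of $H$ are the $m2^{m-1}$ nonzero numbers $a_i(x)$, each of modulus $1/d$. Hence $\operatorname{tr}H^2=2^{m-1}$, and $-1$ has multiplicity $2^{m-2}$. This gives $\operatorname{rank}(I+H)=\frac34\cdot2^m$. ∎

### C. Placing the Blocks

Let $d=\lfloor2/\eta\rfloor$ and $m=d^2$. Then $16\le m\le4/\eta^2$, and all the probabilities (6) are less than $2/(d+1)<\eta$. Choose the integer $r$ with $\mu:=m2^{-r}\in(1/3,2/3]$, and note that $r\le m$.

A *marker* is a position at which the frame word $10^{r-1}$ starts. An interval $\{t,\dots,t+m-1\}$ inside the molecule is a *block* if $t$ is a marker and none of its other positions is. Blocks are disjoint and are determined by the frame. Let $u$ apply $P$ to the data bits of every block, and flip nothing else. This flip rule has context at most $2m\le8/\eta^2$.

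Take $\ell=3m$. Whether a block starts at one of the first $m$ positions of a slot is determined by the frame word of that slot. If one does, the word isolates $P$. In a uniformly random frame, overlapping occurrences of $10^{r-1}$ are impossible and disjoint occurrences are independent. So a block starts at a given position with probability at least $2^{-r}(1-\mu)$. These $m$ events are mutually exclusive, and their union has probability at least $\mu(1-\mu)\ge2/9$.

Lemma 2, with $\pi=2/9$ and $\theta=1/4$, now gives
$$\gamma(uv)\ge\frac1{54m}\ge\frac{\eta^2}{216},$$
together with the claim on nearby sequencers. ∎

## VI. Conclusion

Suppose that the memoryless bound (1) is positive and that the deviation $\eta$ is small. The bound then extends to contexts of length at most $1/(13\eta)$, with a loss linear in $\eta$. At context $2/\eta$ the scaling $L4^L$ can fail, and at context $21/\eta$ it is undecidable whether it does. The largest possible loss in the exponent is $\Theta(\eta^2)$, and context $O(\eta^{-2})$ attains this order.

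We did not optimize the constants. It remains open to find the sharp constant in front of $\eta^2$, and the largest exponent loss for contexts $1/\eta\ll k\ll1/\eta^2$.

## Appendix A: Full Proof of Theorem 2

### A. A Determinant Bound for Submatrices

We need a variant of [1, Thm. 2] that applies to submatrices, without conditioning assumptions. We prove it by a volume argument, in the spirit of the interpretation of the determinant in [5].

**Lemma 4.** If $B$ is an invertible $s\times s$ submatrix of $W_L$, then
$$\log M_L^*\ge\frac s2\log\frac Ks+\log|\det B|-\log K-O(s\log L),$$
where the implied constant does not depend on $B$ or $s$.

*Proof.* Use only the molecule types that index the rows of $B$, and only the output counts that index its columns. There are $\binom{K+s-1}{s-1}\ge(K/s)^{s-1}$ candidate codewords.

Put $\rho=N/K$. For real $z\ge0$, let $\lambda(z)=\rho zB$, and let $\Phi(z)=\sqrt{\lambda(z)}$ entrywise. If $z$ is stored, $Y_j$ is binomial with mean $\lambda_j$. When $\lambda_j>0$,
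$$\mathbb E\big(\sqrt{Y_j}-\sqrt{\lambda_j}\big)^2\le\operatorname{Var}(Y_j)/\lambda_j\le1,$$
and the left side vanishes when $\lambda_j=0$. By Markov's inequality, $\|\sqrt Y-\Phi(z)\|_2\le\sqrt{sL}$ with probability at least $1-1/L$. So a maximal set of candidates whose images are more than $2\sqrt{sL}$ apart is a code with error probability at most $1/L$.

Every candidate has its image within $2\sqrt{sL}$ of the image of some codeword. Fix a codeword, and let $\mathcal Z$ be the union of the disjoint cubes $z+(0,1)^s$ over the candidates $z$ that are this close to it. For $z'$ in the cube of $z$,
$$\|\Phi(z')-\Phi(z)\|_2^2\le\|\lambda(z')-\lambda(z)\|_1\le\rho s.$$
Hence $\Phi(\mathcal Z)$ lies in a ball of radius $O(\sqrt{sL})$, whose volume is at most $e^{O(s\log L)}$.

On $\mathcal Z$ the map $\Phi$ is injective, and $\sum_j\lambda_j\le\rho(K+s)\le2N$ for large $L$. By the inequality of arithmetic and geometric means, its Jacobian is
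$$\rho^s|\det B|\prod_j(4\lambda_j)^{-1/2}\ge\rho^s|\det B|\,(8N/s)^{-s/2}.$$
The number of cubes is therefore at most $e^{O(s\log L)}(K/s)^{s/2}/|\det B|$. Dividing the number of candidates by this quantity proves the lemma. ∎

Taking $B=W_L$ and using (3), we obtain
$$C(w)\ge R+\liminf_{L\to\infty}\frac{\log|\det U_L|}{Ln}. \tag{8}$$

### B. Arbitrary Contexts: Part (i)

Let $a=\eta/(1-\eta)$ and $s=\lfloor ne^{-a^2L}/8\rfloor$. We take $\eta_*$ small enough that $a^2<\log4$, so $s\to\infty$.

*Step 1: Singular values of $U_L$.* Write $U_L=DQ$, where $D$ is the diagonal part of $U_L$. The diagonal entries of $D$ are at least $(1-\eta)^L$. Each row of $Q$ is a Kronecker product of $L$ vectors, each with one entry equal to $1$ and other entries of total modulus at most $a$. Hence
$$\operatorname{tr}Q=n,\qquad\|Q\|_F^2\le n(1+a^2)^L\le ne^{a^2L}.$$
If $j$ singular values of $Q$ are at least $1/2$, then
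$$n\le\sum_i\sigma_i(Q)\le n/2+\sqrt j\,\|Q\|_F.$$
So $j\ge2s$, and $\sigma_{2s}(U_L)\ge\frac12(1-\eta)^L$.

*Step 2: Singular values of $W_L$.* The logarithm of a uniformly chosen singular value of $v^{\otimes L}$ is a sum of $L$ bounded i.i.d. variables with mean $\Delta$. By Hoeffding's inequality, at most $ne^{-cL}$ of these singular values are below $e^{L(\Delta-R/2)}$, where $c=c(v,\beta)>0$. Take $\eta_*$ small enough that $a^2<c$. Then $\sigma_{n-s}(v^{\otimes L})\ge e^{L(\Delta-R/2)}$ for large $L$.

The image under $U_L$ of its top $2s$-dimensional singular subspace meets the top $(n-s)$-dimensional singular subspace of $v^{\otimes L}$ in dimension at least $s$. Therefore
$$\sigma_s(W_L)\ge\tfrac12(1-\eta)^Le^{L(\Delta-R/2)}.$$

*Step 3: A large minor.* The matrix of all $s\times s$ minors of $W_L$ has order $\binom ns$ and spectral norm $\sigma_1(W_L)\cdots\sigma_s(W_L)$. So some submatrix $B$ satisfies $|\det B|\ge\sigma_s(W_L)^s/\binom ns$. We have $\frac1s\log\binom ns\le a^2L+O(1)$ and $\frac12\log(K/s)\ge C_0L-O(1)$. Lemma 4 gives
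$$\log M_L^*\ge sL\left(R/2+\log(1-\eta)-a^2-o(1)\right).$$
For small enough $\eta_*$ and large $L$, this is at least $sLR/4\ge ne^{-a^2L}$. ∎

### C. Short Contexts: Part (ii)

By (8), it suffices to prove the following.

**Lemma 5.** If $k\eta\le1/13$, then $\frac1n\log|\det U_L|\ge-6\eta(L+k)$.

*Proof.* Cut the molecule into $J=\lceil L/k\rceil$ consecutive segments of length $k$, the last possibly shorter. In this proof $x_t$ and $y_t$ denote segments, and $x_0$ and $x_{J+1}$ are blank. Then
$$U_L(x,y)=\prod_{t=1}^Ju_t(y_t\mid x_{t-1},x_t,x_{t+1}).$$
Each single-letter factor is within $\ell_1$ distance $2\eta$ of the point mass at its input letter. So $u_t(\cdot\mid x_{t-1},x_t,x_{t+1})$ is within $\ell_1$ distance $\delta:=e^{2k\eta}-1$ of the point mass at $x_t$. By convexity and $e^{2/13}<7/6$, we have $\delta\le\frac{13}6k\eta\le\frac16$.

Let $A_t^c$ be the matrix formed by the first $t$ factors when $x_{t+1}=c$, with $A_0^c=1$. We prove by induction on $t$ that, for all $c,c'$,
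$$|\det A_t^c|^{1/\dim A_t^c}\ge(1-2\delta)^t,\qquad\|A_t^c(A_t^{c'})^{-1}\|\le2. \tag{9}$$
Partition $A_{t+1}^c$ into blocks according to $(x_{t+1},y_{t+1})=(b,y)$. The $(b,y)$ block is $D_{by}^cA_t^b$, where $D_{by}^c$ is diagonal with entries $u_{t+1}(y\mid x_t,b,c)$. Hence
$$A_{t+1}^c=G^c\cdot\bigoplus_yA_t^y,$$
where the $(b,y)$ block of $G^c-I$ is
$$\left(D_{by}^c-\mathbb 1\{b=y\}I\right)A_t^b(A_t^y)^{-1}.$$
Summing along a row and using (9) gives $\|G^c-I\|\le2\delta\le1/3$. Every eigenvalue of $G^c$ thus has modulus at least $1-2\delta$, which proves the determinant bound for $t+1$. The direct sum does not depend on $c$, so
$$\|A_{t+1}^c(A_{t+1}^{c'})^{-1}\|=\|G^c(G^{c'})^{-1}\|\le\frac{4/3}{2/3}=2.$$
This completes the induction. Finally, $U_L=A_J^c$ with $c$ blank, and convexity gives $-\log(1-2\delta)\le6\delta\log\frac32\le6k\eta$. ∎

## Appendix B: Full Proof of Theorem 3

### A. A Rewriting Rule

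Let $\Gamma$ be a finite alphabet, and pad words over $\Gamma$ with an end symbol $\#$ on both sides. A *rule* $F$ assigns to each position a *target* in $\Gamma$, as a function of its letter and its two neighbors. A position is *active* if its target differs from its letter. A *move* simultaneously replaces the letters at a nonempty set of active positions by their targets. A *cycle* is a nonempty sequence of moves that returns to its initial word.

The next lemma is a variant of known results on termination and periodicity [19], [20]. We give a proof because we need to control simultaneous moves.

**Lemma 6.** From $\mathcal T$ one can compute $\Gamma$ and $F$ such that the following holds. If $\mathcal T$ halts, there is a cycle in which every word has exactly one active position. Otherwise there is no cycle on words of any length.

*Proof. Step 1: The rule.* We may assume that $\mathcal T$ works on a one-way tape, never moves off its left end, and can halt only on the first square. Write configurations on $j$ squares as words over an alphabet $\Sigma$, whose letters record a tape symbol and, at the head, the state. One step of $\mathcal T$ is given by a map $\psi$ of three consecutive letters, with $\#$ at the ends. We let $\psi$ fix halted and headless configurations, and delete a head that leaves the last square. On triples that occur in no configuration, $\psi$ is arbitrary.

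A letter of $\Gamma$ consists of a phase $\tau\in\mathbb Z_4$, a counter bit $b$, a carry bit $c$, and two symbols $y,y'\in\Sigma$. A position of even phase $\tau$ is *ready* if its left neighbor is $\#$ or has phase $\tau+1$. For an odd phase, the same condition is imposed on the right neighbor. Positions that are not ready are inactive. The target of a ready position is obtained by increasing its phase by one and making the following changes.

- *Phase $0\to1$.* Add the left neighbor's carry to $b$, or add $1$ at the left end. Store the low bit of the sum in $b$ and the high bit in $c$. Set $y':=y$.
- *Phase $1\to2$.* Copy $c$ from the right neighbor, or keep it at the right end. Set $y$ to the value of $\psi$ on the symbols $y'$ of the position and its neighbors.
- *Phase $2\to3$.* If $c=1$, reset $y$ to its value in the initial configuration. That value depends only on whether the left neighbor is $\#$.
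- *Phase $3\to0$.* Change nothing else.

There is one exception. The first position is *blocked*, and inactive, if it has phase $2$ and $c=1$ while its symbol $y$ does not carry the halting state.

Start from a word of length $j$ in which all phases are $0$. Until blocking occurs, exactly one position is active at each time, and the updates proceed in alternating rightward and leftward sweeps. Each round of four sweeps increments the counter modulo $2^j$ and applies $\psi$ to the $y$ track. When the counter overflows, the process blocks unless the first square carries the halting state. If it does not block, the $y$ track is reset.

*Step 2: $\mathcal T$ halts.* Take $j$ larger than the running time. Start with zero phases, zero counter and the initial configuration. The machine has halted at each overflow, so the process never blocks. It runs forever in a finite set, and thus enters a cycle of the required kind.

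*Step 3: A cycle implies halting.* Repeat a given cycle periodically in both time directions. A position that is updated passes through all four phases. Its left neighbor, if any, must then take phases $1$ and $3$, and its right neighbor phases $2$ and $0$. So its neighbors are also updated, and hence all positions are.

Suppose that position $i$, not the last, enters an even phase $\tau$. Then position $i+1$ has phase $\tau$, and can be ready only when position $i$ has phase $\tau+1$. This is not the case at that move, nor while position $i$ stays in phase $\tau$. Thus, at all times, a position of even phase shares that phase with its right neighbor.

In particular, when the first position has phase $0$, all positions do. From then on the process is the one described in Step 1, and it never blocks. After one overflow, the $y$ track holds the initial configuration. At the next, its first square carries the halting state. Therefore $\mathcal T$ halts. ∎

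### B. The Sequencer

Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$, and let $m>2|\Gamma|$ be a large even integer. A *cell* is a maximal run of frame zeros of length exactly $5m$. Two cells are *neighbors* if exactly one position lies between them. Cut the data word of a cell into five registers of $m$ bits. The *level* of a register is its weight minus $m/2$.

A cell is *live* if its five levels are
$$\lceil s_0/2\rceil,\quad\lfloor s_0/2\rfloor,\quad\lceil s_1/2\rceil,\quad\lfloor s_1/2\rfloor,\quad e$$
for some $s_0,s_1\in\Gamma$ and $e\in\{0,1\}$. Its *state* is then $(s_0,s_1,e)$ and its *value* is $s_e$. All other cells are *dead*. The target of a live cell is computed by $F$ from its value and the values of its neighbors, where a missing or dead neighbor counts as $\#$. A live cell is active if its target differs from its value.

An active cell has a *successor state*, defined as follows. If $s_{1-e}$ differs from the target, move $s_{1-e}$ one unit toward the target. Otherwise replace $e$ by $1-e$, which makes the value equal to the target.

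In both cases, exactly one level has to change, by $+1$ or by $-1$. Let $d$ be the number of bits in that register whose flipping changes the level in the required direction. The rule $u$ flips each of these bits with probability $1/(d+1)$, and makes no other flips. We set $w_{\mathcal T}=uv$.

The rule has two properties.

(a) In an active cell, one flip produces the successor state, and two or more flips make the cell dead. To see this, note that in a live cell the first level minus the second, the third minus the fourth, and the fifth all lie in $\{0,1\}$. One flip moves one of these three quantities from $0$ to $1$ or from $1$ to $0$. Further flips move it on in the same direction.

(b) A dead cell is never altered.

Since $d\ge m/2-|\Gamma|$, the deviation is at most $\eta:=1/(m/2-|\Gamma|)$. A position needs to see its own cell, the neighboring cells and their delimiters, so context $k=10m+1$ suffices. As $m\to\infty$, we have $\eta\to0$ and $k\eta\to20$. Choose $m$ so that $\eta\le\eta_0$ and $k\eta\le21$.

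### C. The Halting Case

Let $j$ be the length of the words on the cycle of Lemma 6. The frame word $11(0^{5m}1)^j1$ contains a chain of $j$ cells with no outside neighbors. It therefore isolates the transition matrix $P$ of their data bits.

Let $\Omega$ be the nonempty set of data words in which all $j$ cells are live and the word of values lies on the cycle. Let $\Omega'$ be the set of data words with a dead cell. In a word of $\Omega$, exactly one cell is active. By (a), one flip leads to $\Omega$ and two or more lead to $\Omega'$. By (b), no transition leaves $\Omega'$. Hence $P$ is block triangular, and its $\Omega\times\Omega$ submatrix is a diagonal block.

For every $x\in\Omega$, (4) gives
$$\sum_{y\in\Omega}P(x,y)(-1)^{|y|}=(-1)^{|x|}\big(\Pr[\text{no flip}]-\Pr[\text{exactly one flip}]\big)=0.$$
So $P$ is singular. By (5), $W_L$ is singular for all large $L$, and by Lemma 2, $w_{\mathcal T}$ collapses.

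### D. The Non-Halting Case

Draw an edge $x\to y$ between distinct molecules whenever $U_L(x,y)>0$. Suppose that this graph has a directed cycle. The frame is constant along it. By (b), the set of dead cells can only grow, so it is constant too. By (a), every altered cell therefore passes to its successor state.

Consider a maximal chain of neighboring live cells. Along each edge, its word of values either stays fixed or undergoes a move of $F$. Lemma 6 excludes cycles of moves, so no value ever changes. Consequently all targets are constant, and no bit $e$ changes. Every alteration of a cell then strictly decreases the distance from $s_{1-e}$ to the target. Since each edge alters some cell, the walk cannot return to its start, which is a contradiction.

The graph is thus acyclic, and $U_L$ is triangular in a suitable order. Its diagonal entries are at least $(1-\eta)^L$, so
$$\tfrac1n\log\det U_L\ge L\log(1-\eta).$$
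By (3), $W_L$ is invertible for all $L$, and (8) gives $C(w_{\mathcal T})\ge R+\log(1-\eta)$. ∎
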